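# A Sharp Overlap Threshold for Combining Equal-Sized Subset Posteriors from Their Means and Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Divide-and-conquer Bayesian methods assign $n$ subjects to $k$ subsets of size $m$. Many of them, including the location-scatter Wasserstein posterior of Srivastava and Xu, center the combined posterior using only the subset posterior means and covariance matrices. We determine how much overlap between subsets such rules need. Suppose that the subsets cover the sample and are chosen independently of the data, that the overlap $\Delta=km-n$ is $o(n)$, and that $m^2\le n\le m^A$ for a fixed $A$. We show that every such rule has worst-case Wasserstein error at least of order $(n+m^2\Delta)^{-1/2}$, even in a known Gaussian variance model. Conversely, once $\Delta$ exceeds a constant multiple of $m$, exchanging halves between subsets gives error $O\{(m^2\Delta)^{-1/2}\}$. This holds in smooth fixed-dimensional models with independent and identically distributed subjects, a strongly concave expected log likelihood, and a uniform prior on a cube. In this range, the full data posterior can be recovered to accuracy $o(n^{-1/2})$ if and only if the overlap fraction $\Delta/n$ is of larger order than $m^{-2}$.

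**Key words:** Divide-and-Conquer; Location-Scatter Family; Minimax Lower Bound; Overlapping Subsets; Wasserstein Distance.

## 1 Introduction

Dividing a sample into smaller subsets makes posterior sampling faster, but it also shifts the subset posteriors. The mean of a posterior based on $m$ subjects typically has a bias of order $1/m$. The full data posterior has spread $n^{-1/2}$, so the bias matters once the number of subsets reaches $\sqrt n$. We show that, with disjoint subsets of equal size, no rule based on the subset means and covariances is uniformly accurate to $o(n^{-1/2})$ beyond this point. A vanishing amount of overlap restores that accuracy, and we find the order of the amount required.

The question comes from Srivastava and Xu (2020), who developed the location-scatter Wasserstein posterior (LS-WASP) for linear mixed-effects models. Their subsets overlap by default. Their Theorem 4.2 states an error of $o(n^{-1/2})$ under assumptions that include $km=n\{1+o(1)\}$ and exact membership of all the posteriors in one location-scatter family. They observe that existing theory does not explain their experiments with overlap, and they leave the resulting trade-off open. We keep their condition on $km$, drop the assumption on the shape of the posteriors, and optimize over both the subsets and the combination rule.

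Earlier work falls into three groups. The first studies averaging. Zhang, Duchi and Wainwright (2013) bound the mean squared error of averaged estimators by $O(n^{-1}+m^{-2})$. For the Wasserstein posterior (WASP) of a scalar functional, Li et al. (2017) obtain error $o_P(m^{-1/2})$, and $o_P(n^{-1/2})$ when the subset maximum likelihood estimator is unbiased. Shyamalkumar and Srivastava (2020) extend the LS-WASP to other likelihoods, with theory for a bounded number of disjoint subsets. Tepavčević et al. (2026) find how much additional server data a weighted average needs.

The second group reduces the bias by asking more of the subsets. Zhang, Duchi and Wainwright (2013) refit on smaller subsamples, and Gu and Chen (2022) estimate the bias locally. Both allow up to about $n^{2/3}$ subsets. Montagnani et al. (2026) transmit third derivatives, and Jordan et al. (2019) use further rounds of communication. Yin (2022) learns the Fisher information by regression between local estimators and gradients. Our algorithm also learns derivatives by comparing subsets, but its only inputs are the posterior means and covariances of subsets of one size.

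The third group proves lower bounds. Zhang, Duchi, Jordan and Wainwright (2013) restrict the number of bits transmitted. The closest result to ours is that of Liu and Ihler (2014), who bound the distance from any function of the local maximum likelihood estimators to the global one, for a fixed number of disjoint subsets. Our bound admits covariance matrices as well, lets the number of subsets grow, and holds for every pattern of overlap. To our knowledge, neither this bound nor a rule attaining it was previously available.

Our results concern the information in the subset summaries. We do not propose a new sampler, and the lower bound is a worst-case statement that need not apply to each particular mixed-effects model.

## 2 Background on location-scatter combination rules

Let $\ell_i(\theta)$ be the log likelihood of subject $i$, where $\theta\in\Theta=[-1,1]^d$. In a mixed-effects model, the random effects are integrated out. The covariates of a subject are part of that subject's data. The prior is uniform on $\Theta$.

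For a set $S$ of subjects, let $\Pi_S$ have density proportional to

$$\exp\Big\{\frac n{|S|}\sum_{i\in S}\ell_i(\theta)\Big\},\qquad\theta\in\Theta. \tag{1}$$

This is the powered subset posterior used by the WASP (Srivastava et al., 2018). Denote its mean and covariance matrix by $\mu_S$ and $\Sigma_S$, and put

$$P_S=(n\Sigma_S)^{-1},\qquad s_S(\theta)=\frac1{|S|}\sum_{i\in S}\nabla\ell_i(\theta).$$

We call $s_S$ the score of $S$. The full data posterior, its mean and its score are $\Pi$, $\mu$ and $s$.

A *design* is a list $S_1,\ldots,S_k$ of sets, each containing $m$ distinct subjects, whose union is the whole sample. It may be random but is independent of the data. Its *overlap* is

$$\Delta=km-n.$$

We abbreviate the subscript $S_j$ to $j$.

**Definition 2.1.** *A location-scatter rule returns a probability measure $\widehat\Pi$ whose mean is a measurable, possibly randomized, function of the design and of $(\mu_j,\Sigma_j)_{j\le k}$.*

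The other features of $\widehat\Pi$ are unrestricted. The definition covers the WASP, the LS-WASP and Double-Parallel Monte Carlo (Xue and Liang, 2019), whose means are averages of the $\mu_j$. It also covers the precision weighting of Vyner et al. (2022). We measure error by $W_2(\widehat\Pi,\Pi)$, the Wasserstein distance of order 2.

## 3 Distributed Bayesian inference with crossover subsets

### 3.1 First step: partitioning and crossing the subjects

The algorithm has two integer parameters, a degree $r$ and a group size $L$. Divide the subjects into $k_0=n/m$ disjoint subsets. Form $g=\lfloor\Delta/\{mL(L-1)\}\rfloor$ groups of $L$ subsets from the first $k_1=gL$ of them.

Within a group, split the $a$th subset into halves $U_a$ and $V_a$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Define

$$S_{ab}=U_a\cup V_b,\qquad a,b=1,\ldots,L.$$

The sets $S_{aa}$ are the original subsets. Adding the *crossovers* $S_{ab}$, $a\ne b$, to the design uses overlap at most $\Delta$. Any remaining places in the list can be filled with copies of $S_1$.

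### 3.2 Second step: posterior computation on the subsets

Each subset reports the mean and covariance matrix of (1). By Laplace's method, these nearly determine a zero of the score and its derivative there:

$$s_S(\mu_S)=O(1/n),\qquad \nabla s_S(\mu_S)=-P_S+O(1/n). \tag{2}$$

Crossovers reveal the higher derivatives, because scores are additive. For example, $s_{11}-s_{12}-s_{21}+s_{22}$ vanishes identically. Suppose that $d=1$ and that the four scores have nearly the same second derivative $T$. Expanding each score about its zero suggests

$$\sum_{a,b\le2}(-1)^{a+b}\Big\{P_{ab}(\mu_{ab}-\theta)+\tfrac12T(\mu_{ab}-\theta)^2\Big\}\approx0.$$

This can be solved for $T$. The third step extends this heuristic to every order.

### 3.3 Third step: combining the subset summaries

In each group, choose $\mathbb R^d$-valued polynomials $f_a$ and $g_b$ of degree at most $r$ to minimize

$$\sum_{a,b=1}^L\Big\{m\,|(f_a+g_b)(\mu_{ab})|^2+\|\nabla(f_a+g_b)(\mu_{ab})+P_{ab}\|_F^2\Big\}. \tag{3}$$

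This is a linear least squares problem, and any minimizer will do. The sum $f_a+g_a$ estimates the score of $S_{aa}$. Over all groups, we obtain estimates $\hat s_1,\ldots,\hat s_{k_1}$.

We use them to correct a quadratic approximation of the full data score. The correction is a Taylor control variate, a device familiar from subsampling MCMC (Bardenet et al., 2017). For an array $T$ of second derivatives, $T[z]$ denotes the associated vector of quadratic forms in $z$.

**Algorithm 1.**

1. **Input:** the posterior means and covariance matrices from Section 3.2.
2. **Do:**

   (a) Compute $\hat s_1,\ldots,\hat s_{k_1}$ from (3).

   (b) Set $\bar\mu=k_0^{-1}\sum_{j\le k_0}\mu_j$, $\bar\Sigma=k_0^{-1}\sum_{j\le k_0}\Sigma_j$ and $\hat T=\nabla^2\hat s_1(\bar\mu)$.

   (c) With $\tilde s_j(\theta)=P_j(\mu_j-\theta)+\frac12\hat T[\mu_j-\theta]$, form
   $$G(\theta)=\frac1{k_0}\sum_{j\le k_0}\tilde s_j(\theta)+\frac1{k_1}\sum_{j\le k_1}\{\hat s_j(\theta)-\tilde s_j(\theta)\}.$$

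   (d) Let $\tilde\mu$ minimize $|G(\theta)|$ over $|\theta-\bar\mu|\le m^{-1/2}$.
3. **Return:** $\widehat\Pi=N(\tilde\mu,\bar\Sigma)$.

## 4 Theoretical properties

### 4.1 Assumptions

Fix $d$, $A\ge2$ and $K$, and let $r=\lceil2A\rceil$.

1. The subjects are independent and identically distributed, and $E\nabla\ell_1(\theta_0)=0$ for some $\theta_0\in[-1/2,1/2]^d$.
2. The partial derivatives of $\ell_i$ of orders $1,\ldots,r+2$ are continuous on $\Theta$ and bounded there by $M_i$, where $E\exp(M_i/K)\le2$.
3. For every $\theta\in\Theta$, $-E\nabla^2\ell_1(\theta)\succeq I/K$. Also, $\operatorname{cov}\{\nabla\ell_1(\theta_0)\}\succeq I/K$.
4. The subset size $m$ tends to infinity and divides $n$, with $m^2\le n\le m^A$ and $\Delta=o(n)$.

Let $\mathcal M$ be the class of models and data distributions satisfying Assumptions 1–3. The model need not be correctly specified.

A correctly specified linear mixed-effects model with bounded, identically distributed subject designs and nonsingular information belongs to such a class, after restriction to a small cube around an interior parameter and rescaling. The condition $\Delta=o(n)$ is part of Assumption 3 of Srivastava and Xu (2020). The condition $n\ge m^2$ selects the range in which the subset bias matters.

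### 4.2 Lower and upper bounds on the statistical error

The lower bound uses a variance component that depends on a binary covariate:

$$\Pr(x_i=\pm1)=\frac{1\pm\epsilon}2,\qquad y_i\mid x_i\sim N(0,e^{x_i\theta_1}),\qquad\theta_0=0. \tag{4}$$

If $d>1$, each subject also supplies an independent $N\{(\theta_2,\ldots,\theta_d),I\}$ vector. This model is correctly specified. It belongs to $\mathcal M$ for every $\epsilon$ and $r$ once $K$ exceeds a constant $K_0(d)$.

**Theorem 4.1.** *Suppose that Assumption 4 holds. There are an absolute constant $c>0$ and numbers $\epsilon_n\in(0,1/4]$ with the following property. For all large $m$, every design with overlap $\Delta$ and every location-scatter rule satisfy*

$$\Pr\Big\{W_2(\widehat\Pi,\Pi)\ge\frac c{\sqrt{n+m^2\Delta}}\Big\}\ge\frac13$$

*in model (4), for at least one of $\epsilon=\epsilon_n$ and $\epsilon=-\epsilon_n$.*

The proof is in the supplementary materials, with that of the next theorem. The rule may be told the form of the likelihood, the true parameter and $\epsilon_n$. Only the direction of the covariate imbalance is withheld. Taking $\Delta=0$ shows that disjoint subsets cannot give error $o_P(n^{-1/2})$ in this range.

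**Theorem 4.2.** *There is a group size $L$, depending only on $d$ and $A$, with the following property. If Assumption 4 holds and $\Delta\ge L^2m$, then for all large $m$ Algorithm 1 satisfies*

$$\sup_{\mathcal M}E\,W_2^2(\widehat\Pi,\Pi)\le\frac C{m^2\Delta},$$

*where $C$ depends only on $d$, $A$ and $K$.*

Let $R_n$ be the infimum of $\sup_{\mathcal M}\{EW_2^2(\widehat\Pi,\Pi)\}^{1/2}$ over all designs with overlap $\Delta$ and all location-scatter rules. The two theorems give the following corollary at once.

**Corollary 4.3.** *Suppose that Assumption 4 holds, $K\ge K_0(d)$ and $\Delta\ge L^2m$. Then*

$$R_n=o(n^{-1/2})\quad\text{if and only if}\quad m^2\Delta/n\to\infty.$$

*Moreover, $R_n\asymp(m\sqrt\Delta)^{-1}$ whenever $m^2\Delta\ge n$.*

Equivalently, the number $\Delta/m$ of extra subsets must be of larger order than $n/m^3$. If $n^{1/3}\ll m\le n^{1/2}$, then no rule succeeds without overlap, whereas a bounded number of extra subsets suffices. If $m=n^{1/10}$, then the $n^{9/10}$ disjoint subsets need a supplement of larger order than $n^{7/10}$, and any such number suffices.

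## 5 An example with an exact location family

Averaging cannot use overlap to remove the bias, even when the location-scatter assumption holds exactly. Let $y_i\sim N(0,e^\theta)$. For this example only, take a flat prior on the whole line, and put $t_S=\log(|S|^{-1}\sum_{i\in S}y_i^2)$.

Under $\Pi_S$, the variable $w=\theta-t_S$ has density proportional to $\exp\{-n(w+e^{-w})/2\}$, whatever $S$ is. All the posteriors are therefore translates of one another. The WASP and LS-WASP both have error

$$\Big|k^{-1}\sum_jt_j-t_{\{1,\ldots,n\}}\Big|.$$

Since $Et_S=\theta_0-1/|S|+O(|S|^{-2})$, the expected error is at least $1/m-O(m^{-2})$ for every design when $n\ge m^2$.

## 6 Discussion

Overlap is useful because it creates linear identities among the subset scores. Theorem 4.2 turns those identities into derivatives that no subset reports. Theorem 4.1 shows that, at and above the threshold, no other arrangement of the same overlap improves the worst-case rate.

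The lower bound depends on the protocol. It does not cover subsets of several sizes, data-dependent designs, richer messages or further rounds of communication. We have not determined the exact order of $R_n$ below the threshold or when $\Delta<L^2m$.

We have also treated the posterior moments as exact. The proof of Theorem 4.2 tolerates errors bounded by a constant times $1/n$ in each $\mu_S$ and $n\Sigma_S$. The group size supplied by that proof is large, and we have not studied the numerical performance of the algorithm.

## Supplementary Materials

The constants $c,C>0$ may change from line to line. In Sections S.1–S.3 they depend only on $d,A,K$. We write $Y=O_*(a)$ if, for each fixed $p$, $(E|Y|^p)^{1/p}\le C_pa$ for all large $m$.

### S.1 Expansions on a subset

Put $J=-E\nabla^2\ell_1(\theta_0)$. Call a set $S$ with $|S|\ge m$ *regular* if

$$\frac1{|S|}\sum_{i\in S}M_i\le2K,\qquad-\nabla s_S\succeq\frac I{2K}\ \text{ on }\Theta,\qquad|s_S(\theta_0)|\le\frac1{16K}.$$

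A given set is regular with probability at least $1-Ce^{-cm}$. This follows from Bernstein's inequality at the points of a fixed fine grid, together with the bound on third derivatives.

On a regular set, the maximum likelihood estimator $\hat\theta_S$ satisfies $|\hat\theta_S-\theta_0|\le2K|s_S(\theta_0)|\le1/8$, so it is interior. Let $J_S=-\nabla s_S(\hat\theta_S)$.

**Lemma S.1.** *Uniformly over regular sets,*

$$\mu_S=\hat\theta_S+O(1/n),\qquad n\Sigma_S=J_S^{-1}+O(1/n),\qquad W_2\big(\Pi_S,N\{\hat\theta_S,(nJ_S)^{-1}\}\big)=O(1/n). \tag{5}$$

*In particular, (2) holds. With remainders multiplied by the indicator of regularity,*

$$\mu_S-\theta_0=J^{-1}s_S(\theta_0)+O_*(1/|S|),\qquad n\Sigma_S=J^{-1}+\frac1{|S|}\sum_{i\in S}\Xi_i+O_*(1/|S|), \tag{6}$$

*where the $\Xi_i$ are independent centered matrices with bounded moments of every order.*

*Proof.* In the variable $z=\sqrt n(\theta-\hat\theta_S)$, the log density, normalized to vanish at zero, is

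$$-\tfrac12z^TJ_Sz+n^{-1/2}q(z)+O(|z|^4/n),$$

where $q$ is a cubic form with bounded coefficients. It is also at most $-|z|^2/(4K)$.

Expand the exponential on $|z|\le\log n$, and use the Gaussian bound outside. As $q$ is odd, the normalizing constant and even moments differ from their Gaussian values by $O(1/n)$, and odd moments are $O(n^{-1/2})$. This gives the first two claims in (5). It also shows that the Kullback–Leibler divergence from $N(0,J_S^{-1})$ is $O(1/n)$. The inequality of Talagrand (1996),

$$W_2^2\{\nu,N(0,V)\}\le2\|V\|_{\rm op}\,\mathrm{KL}\{\nu\,\|\,N(0,V)\},$$

gives the third claim after rescaling.

For (6), expand $s_S(\hat\theta_S)=0$ and $J_S$ about $\theta_0$. Each centered average of derivatives at $\theta_0$ is $O_*(|S|^{-1/2})$, so the terms beyond the linear ones are $O_*(1/|S|)$. ∎

### S.2 Recovering scores from crossovers

Let $\mathcal P_r$ be the real polynomials on $\mathbb R^d$ of degree at most $r$, and let $L_0=\dim\mathcal P_r$. The norm $\|p\|$ is the largest absolute coefficient of $p$. For $L_0$ points in $\mathbb R^d$, let $D$ be the determinant of the matrix of monomials evaluated at those points. It is a nonzero polynomial in their coordinates.

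**Lemma S.2.** *Let $\Lambda\ge1$, and let $u_1,\ldots,u_L$ and $v_1,\ldots,v_L$ have norms at most $\Lambda$. Suppose that each list contains $L_0$ points with $|D|\ge1/\Lambda$. Let $p_a,q_b\in\mathcal P_r$. If the value and gradient of $p_a+q_b$ at $u_a+v_b$ are bounded by $\delta$ for all $a,b$, then*

$$\max_{a,b}\|p_a+q_b\|\le C\Lambda^\kappa\delta,$$

*where $C$ and $\kappa\ge1$ depend only on $d$ and $r$.*

*Proof.* Write $\approx$ for equality up to coefficients of size $C\Lambda^\kappa\delta$, allowing $C$ and $\kappa$ to increase finitely many times. By Cramer's rule, the Lagrange polynomials of the two distinguished point sets have norm at most $C\Lambda^\kappa$. Let $\lambda_a$, $a\in\mathcal I$, be those of the first set, and define

$$F(u,v)=\sum_{a\in\mathcal I}\lambda_a(u)\,p_a(u_a+v).$$

This polynomial has degree at most $r$ in each of $u$ and $v$. The condition on values gives, for every $b$,

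$$F(u,v_b)\approx-\sum_{a\in\mathcal I}\lambda_a(u)\,q_b(u_a+v_b)=-q_b(u+v_b). \tag{7}$$

Hence $F(u_a,v_b)\approx p_a(u_a+v_b)$ for all $a,b$. Interpolation in $v$ then gives, for every $a$,

$$F(u_a,v)\approx p_a(u_a+v). \tag{8}$$

Differentiate (7) and (8). The condition on gradients shows that $\nabla_vF-\nabla_uF\approx0$ at every $(u_a,v_b)$. Interpolating in both variables shows that the same holds coefficientwise. Therefore

$$F(u,v)-F(0,u+v)=\int_0^1u^T(\nabla_uF-\nabla_vF)\{tu,v+(1-t)u\}\,dt\approx0.$$

By (7) and (8), $p_a\approx F(0,\cdot)$ and $q_b\approx-F(0,\cdot)$. ∎

Let $s_j^\circ$ be the Taylor polynomial of $s_j$ of degree $r$ at $\theta_0$. For the rest of the proof of Theorem 4.2, norms of polynomials refer to the variable $x=\sqrt m(\theta-\theta_0)$.

**Lemma S.3.** *There is $L=L(d,A)$ such that each group has an event of probability at least $1-Cn^{-3}$ on which*

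$$\|\hat s_j-s_j^\circ\|\le Y/n$$

*for its $L$ original subsets, where $EY^4\le C$.*

*Proof.* Put

$$u_a=m^{-1/2}J^{-1}\sum_{i\in U_a}\nabla\ell_i(\theta_0),\qquad v_b=m^{-1/2}J^{-1}\sum_{i\in V_b}\nabla\ell_i(\theta_0),\qquad x_{ab}=\sqrt m(\mu_{ab}-\theta_0).$$

The $2L$ vectors $u_a,v_b$ are independent. Their covariance matrices have eigenvalues bounded above and away from zero. By (6), $x_{ab}=u_a+v_b+O_*(m^{-1/2})$ on regular sets.

*The points are rarely degenerate.* Evaluate $D$ at $L_0$ of the $u_a$, or at $L_0$ of the $v_b$. Let $\chi$ be a smooth function lying between the indicators of $[-1,1]$ and $[-2,2]$. For $\delta\le1$, the third derivatives of $\chi(D/\delta)$ are bounded by $\delta^{-3}$ times a fixed polynomial. Lindeberg's replacement of the summands by Gaussian vectors therefore changes its expectation by at most $C\delta^{-3}m^{-1/2}$.

A nonzero polynomial $Q$ of degree $q$ in a nondegenerate Gaussian vector satisfies $\Pr\{|Q|\le\delta(EQ^2)^{1/2}\}\le Cq\delta^{1/q}$ (Carbery and Wright, 2001). With $\alpha=1/\deg D$, we obtain

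$$\Pr(|D|\le\delta)\le C\delta^\alpha,\qquad m^{-1/8}\le\delta\le1.$$

Take $L=BL_0$, and divide each list into $B$ independent batches of $L_0$ points. Let $\Lambda\ge1$ be the smallest number that satisfies the hypotheses of Lemma S.2 on the points and bounds $\sqrt m\,|x_{ab}-u_a-v_b|$ for all regular $S_{ab}$. Set $\Lambda=\infty$ if there is no such number. One good batch in each list suffices, so

$$\Pr(\Lambda>t)\le C_Bt^{-\alpha B},\qquad1\le t\le m^{1/8}. \tag{9}$$

*The least squares fit is stable.* Suppose that all the $S_{ab}$ are regular. The Taylor polynomials of $m^{-1}\sum_{i\in U_a}\nabla\ell_i$ and $m^{-1}\sum_{i\in V_b}\nabla\ell_i$ are admissible in (3). By (2), Taylor's theorem and $m^{-r/2}\le1/n$, the square root of their criterion is at most $C\Lambda^{r+1}\sqrt m/n$. The minimizer does at least as well.

Let $p_a,q_b$ be $\sqrt m$ times the differences between the fitted and Taylor polynomials. The value and $x$-gradient of $p_a+q_b$ at $x_{ab}$ are then at most $C\Lambda^{r+1}\sqrt m/n$. Put $N=\max_{a,b}\|p_a+q_b\|$. Moving from $x_{ab}$ to $u_a+v_b$ changes the value and gradient by at most $C\Lambda^rm^{-1/2}N$. Applying Lemma S.2 to each coordinate, and enlarging $\kappa=\kappa(d,r)$, gives

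$$N\le C\Lambda^\kappa\big(\sqrt m/n+m^{-1/2}N\big).$$

On the event $\Lambda\le m^{1/(8\kappa)}$, the last term can be absorbed for large $m$. Thus $N\le C\Lambda^\kappa\sqrt m/n$.

Choose $B$ with $\alpha B\ge24\kappa A$. By (9), the event fails with probability $O(n^{-3})$, and $Y=C\Lambda^\kappa1\{\Lambda\le m^{1/(8\kappa)}\}$ has a bounded fourth moment. ∎

### S.3 Proof of Theorem 4.2

Let $\hat\theta$ be the full data maximum likelihood estimator. By Lemma S.1 and $n\ge m^2$, on regular sets,

$$\bar\mu-\theta_0=O_*(1/m),\qquad\hat\theta-\theta_0=O_*(1/m),\qquad n\bar\Sigma-J^{-1}=O_*(1/m). \tag{10}$$

Let $\mathcal E$ be the event that all the subsets and the full sample are regular, that Lemma S.3 applies to every group, and that $\bar\mu$ and $\hat\theta$ are within $m^{-1/2}/2$ of $\theta_0$. Then $\Pr(\mathcal E^c)\le Cn^{-2}$. The loss is bounded and $n^{-2}\le(m^2\Delta)^{-1}$, so we may work on $\mathcal E$.

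Let $\mathcal B$ be the ball $|x|\le2$. It contains the ball searched in Algorithm 1, which in turn contains $\hat\theta$. On $\mathcal B$ we have $|s_j-s_j^\circ|\le C/n$. Put $T=E\nabla^3\ell_1(\theta_0)$ and

$$\rho_j(\theta)=\Big\{s_j^\circ(\theta)-P_j(\mu_j-\theta)-\tfrac12T[\mu_j-\theta]\Big\}1\{S_j\text{ regular}\},\qquad j\le k_0.$$

These are independent and identically distributed polynomials of degree at most $r$. Expand $s_j$ about $\mu_j$, using (2) and $\nabla^2s_j(\mu_j)=T+O_*(m^{-1/2})$. This gives $\sup_{\mathcal B}|\rho_j|=O_*(m^{-3/2})$, and hence $\|\rho_j\|=O_*(m^{-3/2})$.

Let $\mathcal A$ denote the average over $j\le k_1$ minus the average over $j\le k_0$. By the Marcinkiewicz–Zygmund inequality, it maps independent and identically distributed variables of size $O_*(a)$ to a variable of size $O_*(ak_1^{-1/2})$. Uniformly on $\mathcal B$,

$$G-s=\mathcal A\rho_j-\tfrac12\mathcal A\big\{(\hat T-T)[\mu_j-\theta]\big\}+\frac1{k_1}\sum_{j\le k_1}(\hat s_j-s_j^\circ)+O(1/n). \tag{11}$$

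The first term is $O_*(m^{-3/2}k_1^{-1/2})$, coefficient by coefficient.

For the second term, Lemma S.3 shows that $(\hat T-T)1_{\mathcal E}$ has $L^4$ norm $O(m^{-1/2}+m/n)=O(m^{-1/2})$. The coefficients of $\mathcal A\{(\mu_j-\theta)(\mu_j-\theta)^T\}$ are $O_*(m^{-1}k_1^{-1/2})$. By Hölder's inequality, the term has $L^2$ norm $O(m^{-3/2}k_1^{-1/2})$.

The third term has $L^2$ norm $O(1/n)$ by Lemma S.3. Since $k_1\asymp\Delta/m$,

$$E\Big(1_{\mathcal E}\sup_{\mathcal B}|G-s|^2\Big)\le\frac C{m^2\Delta}.$$

Strong concavity, $s(\hat\theta)=0$ and $|G(\tilde\mu)|\le|G(\hat\theta)|$ now give

$$|\tilde\mu-\hat\theta|\le2K|s(\tilde\mu)|\le4K\sup_{\mathcal B}|G-s|.$$

Finally, let $\hat J=-\nabla s(\hat\theta)=J+O_*(n^{-1/2})$. By (5) and the linear coupling of two Gaussian distributions,

$$W_2(\widehat\Pi,\Pi)\le|\tilde\mu-\hat\theta|+\|\bar\Sigma^{1/2}-(n\hat J)^{-1/2}\|_F+C/n.$$

The middle term is $O_*(m^{-1}n^{-1/2})$ by (10). As $\Delta\le n$, the theorem follows. ∎

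### S.4 Proof of Theorem 4.1

We use Le Cam's two-point method, adapted to a target that depends on the data. All the posteriors factorize over the coordinates. The data for coordinates $2,\ldots,d$ act only as independent randomization, so we take $d=1$.

Fix the design, and set

$$\epsilon=\epsilon_n=c_0(\Delta+n/m^2)^{-1/2}\le c_0,$$

where $c_0\le1/4$ is a small absolute constant chosen below. The constants $C$ do not depend on $c_0$, and all the estimates are uniform over designs. Write $\Pr_\pm$ for the laws under $\pm\epsilon$. Let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, so that total variation is at most $H$.

**Step 1: exposing the overlap.** A subject is *shared* if it belongs to at least two subsets, and *private* otherwise. There are at most $\Delta$ shared subjects, and they fill at most $2\Delta$ places in the design.

Call a subset *heavy* if more than half of its members are shared, and *light* otherwise. At most $4\Delta/m$ subsets are heavy. Thus the number $k'$ of light subsets is at least $k/2$ for large $m$.

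Give the rule the raw data $\mathcal S$ of all shared subjects and all members of heavy subsets. This exposes at most $3\Delta$ subjects, so the squared Hellinger distance between the two laws of $\mathcal S$ is at most $C\Delta\epsilon^2$. Given $\mathcal S$, the summaries of heavy subsets are known, and those of light subsets are independent.

**Step 2: coordinates on a light subset.** Let $N_\pm$ be the number of its members with $x_i=\pm1$, let $Q_\pm$ be the corresponding sums of $y_i^2$, and put $X=N_+-N_-$. Up to a constant, its log likelihood is

$$-\tfrac12\big(X\theta+Q_+e^{-\theta}+Q_-e^\theta\big).$$

Let $t$ be the maximizer over $\mathbb R$, and put $h=(Q_+e^{-t}+Q_-e^t)/m$. The likelihood equation gives

$$Q_\pm=\tfrac12(mh\pm X)e^{\pm t},\qquad\Big|\frac{\partial(Q_+,Q_-)}{\partial(t,h)}\Big|=\frac{m^2h}2. \tag{12}$$

Consequently,

$$2\sum_{i\in S}\ell_i'(0)=Q_+-Q_--X=mh\sinh t+X(\cosh t-1). \tag{13}$$

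Given the covariates, $Q_\pm$ are independent $\chi^2_{N_\pm}$ variables. By concavity, $t$ lies between $\log(Q_+/N_+)$ and $-\log(Q_-/N_-)$. Hence, conditionally on covariates with $N_\pm\ge m/8$,

$$t,\quad e^{\pm t}-1,\quad h-1\quad\text{are all }O_*(m^{-1/2}). \tag{14}$$

Also, $|t|$ and $|h-1|$ are at most $1/8$ outside an event of probability $Ce^{-cm}$. Both statements remain true for noninteger $N_\pm$.

Let $m'\ge m/2$ be the number of private members, and let $\nu$ of them have $x_i=1$. Write $\nu_+=\nu$ and $\nu_-=m'-\nu$. Mark the contributions of exposed members by a superscript $0$, so that $X=X(\nu)=X^0+2\nu-m'$. Given $\mathcal S$ and $0<\nu<m'$, the density of $(t,h)$ is

$$f_\nu(t,h)=\frac{m^2h}2\prod_\pm\varphi_{\nu_\pm}(Q_\pm-Q_\pm^0), \tag{15}$$

where $\varphi_\nu$ is the $\chi^2_\nu$ density and $Q_\pm$ is given by (12).

Call $\nu$ *typical* if $m'/4\le\nu\le3m'/4$. For imbalances in $[-1/4,1/4]$, atypical $\nu$ and $|X|>m/2$ have probability at most $Ce^{-cm}$. These events remain negligible after summing over subsets, because $n\le m^A$. For $\nu\in\{0,m'\}$, densities below are taken with respect to any common dominating measure.

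**Step 3: replacing the summaries by $(t,h)$.** The summary of a subset is equivalent to $(\hat t,\hat h)=(\mu_S,2P_S)$. The posterior density of $w=\theta-t$ is proportional to

$$\exp\Big[-\frac n2\Big\{h\cosh w-\frac Xm(\sinh w-w)\Big\}\Big],\qquad-1-t\le w\le1-t.$$

Fix $|X|\le m/2$, and let $\mathcal R$ be the square $|t|,|h-1|\le1/4$. On $\mathcal R$,

$$(\hat t,\hat h)=(t,h)+\zeta(t,h),\qquad\|\zeta\|_{C^1}\le C/n. \tag{16}$$

Indeed, the expansion in the proof of Lemma S.1 bounds $\zeta$ itself. The law of $w$ depends on $t$ only through its endpoints, whose effect is exponentially small. The same expansion gives

$$\partial_hEw=-\frac n2\operatorname{cov}(w,\cosh w)=O(1/n),$$

$$\partial_h(n\operatorname{var}w)=-\frac{n^2}2\operatorname{cov}\{(w-Ew)^2,\cosh w\}=-\frac2{h^2}+O(1/n).$$

Since $n\operatorname{var}w=2/h+O(1/n)$, this proves (16).

Multiply $\zeta$ by a smooth cutoff supported in $\mathcal R$ and equal to one on the square of half the size. For large $n$, the identity plus $\zeta$ is then a diffeomorphism. A change of variables and the mean value theorem show that it changes the law $f_\nu$ in total variation by at most

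$$\frac Cn\Big(1+\int_{\mathcal R}|\nabla f_\nu|\Big)\le\frac{C\sqrt m}n$$

for typical $\nu$. The last bound uses $|\nabla Q_\pm|\le Cm$ on $\mathcal R$ and $\int|\varphi_{\nu_\pm}'|\le Cm^{-1/2}$.

Summing over light subsets gives $Ck(\sqrt m/n+e^{-cm})=o(1)$. Thus, under either hypothesis, the laws of $\{\mathcal S,(\hat t_j,\hat h_j)_j\}$ and $\{\mathcal S,(t_j,h_j)_j\}$ differ by $o(1)$ in total variation.

**Step 4: subsets with no shared member.** By (12), for $|X|<m$ the joint density of $(X,t,h)$ under $\Pr_\pm$ has the form

$$a(|X|,t,h)\exp\{X(\tau\pm\lambda)\},\qquad\tau=\frac{t-\sinh t}2,\quad\lambda=\operatorname{artanh}\epsilon,$$

with the same function $a$ for both signs. Sum over the sign of $X$. The resulting densities $f^\pm$ of $(|X|,t,h)$ satisfy

$$\frac{f^+-f^-}{f^++f^-}=\tanh(X\lambda)\tanh(X\tau).$$

Use $H^2\le\int(f^+-f^-)^2/(f^++f^-)$, the bound $|\tau|\le|t|^3$ for $|t|\le1$, and (14). These give

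$$H^2\le Cm^{-3}E\{X^2\min(1,\epsilon^2X^2)\}+Ce^{-cm}\le C\epsilon^2/m+Ce^{-cm}. \tag{17}$$

For the last inequality, use $EX^2\le2m^2\epsilon^2$ if $m\epsilon^2\ge1$, and $EX^4\le Cm^2$ otherwise. Discarding $|X|$ can only decrease $H$.

**Step 5: arbitrary light subsets.** Regard a typical $\nu$ in (15) as a real parameter. At fixed $(t,h)$, (12) gives $\partial_\nu Q_\pm=\pm e^{\pm t}$. Let $Q_\pm'=Q_\pm-Q_\pm^0$, and let $\psi$ be the digamma function. Then

$$\partial_\nu\log f_\nu=\frac12\sum_\pm\pm\Big\{\log\frac{Q_\pm'}2-\psi\Big(\frac{\nu_\pm}2\Big)+e^{\pm t}\Big(\frac{\nu_\pm-2}{Q_\pm'}-1\Big)\Big\}.$$

Put $z=Q_\pm'/\nu_\pm=1+O_*(m^{-1/2})$. The expression in braces is

$$(\log z+z^{-1}-1)+(e^{\pm t}-1)(z^{-1}-1)+O_*(1/m)=O_*(1/m).$$

Here moments are conditional on the exposed covariates and average over the exposed responses, so (14) applies. The function $\sqrt{f_\nu}$ is continuously differentiable in $\nu$, since it vanishes to high order at the boundary of its support. Integrating its derivative gives

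$$E\{H^2(f_\nu,f_{\nu+1})\mid\text{exposed covariates}\}\le C/m^2 \tag{18}$$

whenever $\nu$ and $\nu+1$ are typical.

Let $\bar f_\eta$ be the density of $(t,h)$ given $\mathcal S$ when the private covariates have imbalance $\eta\in[-\epsilon,\epsilon]$. Let $w_\eta$ be the $\operatorname{Binomial}\{m'-1,(1+\eta)/2\}$ mass function. Then

$$\partial_\eta\bar f_\eta=\frac{m'}2\sum_\nu w_\eta(\nu)(f_{\nu+1}-f_\nu),\qquad\bar f_\eta\ge\frac13\sum_\nu w_\eta(\nu)(f_{\nu+1}+f_\nu). \tag{19}$$

By the Cauchy–Schwarz inequality,

$$\int\frac{(\partial_\eta\bar f_\eta)^2}{\bar f_\eta}\le Cm^2\sum_\nu w_\eta(\nu)H^2(f_\nu,f_{\nu+1}).$$

The right side has bounded expectation by (18). Integrating in $\eta$ yields

$$EH^2(\bar f_\epsilon,\bar f_{-\epsilon})\le C\epsilon^2. \tag{20}$$

Apply (20) to the at most $2\Delta$ light subsets with a shared member. Apply (17) to the at most $2n/m$ other light subsets. Squared Hellinger distances are subadditive over products. Together with Steps 1 and 3, this shows that the two laws of the observation $\mathcal O=\{\mathcal S,(\mu_j,\Sigma_j)_{j\le k}\}$ satisfy

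$$\mathrm{TV}\le C\epsilon(\Delta+n/m^2)^{1/2}+o(1)\le1/10 \tag{21}$$

when $c_0$ is small and $m$ is large.

**Step 6: separating the full data posterior means.** Put

$$\gamma_j=\min(\cosh t_j-1,1),\qquad F=\sum_{j\text{ light}}X_j\gamma_j.$$

By (6), $n\mu=2\sum_i\ell_i'(0)+O_P(1)$. The sum over subjects differs from the sum over all members of all light subsets by a function of $\mathcal S$. Apply (13), and replace each $mh_j\sinh t_j$ by $m\hat h_j\sinh\hat t_j$. By (16), the total cost is $O_P(km/n)=O_P(1)$. Therefore

$$n\mu=V+F+O_P(1),$$

where $V$ is the same function of $\mathcal O$ under both hypotheses.

Let $F_\eta$ be the conditional mean of $F$ given $\mathcal S$ when the unexposed covariates have imbalance $\eta$. Conditional independence and (14) give

$$E_\pm(F-F_{\pm\epsilon})^2\le\sum_{j\text{ light}}E_\pm(X_j^2\gamma_j^2)\le Ck(m^{-1}+\epsilon^2).$$

Since $\Delta=o(n)$, we have $n\epsilon^2\to\infty$. The last bound is therefore $o(k^2\epsilon^2)$. Also, $k\epsilon\ge\sqrt n\,\epsilon\to\infty$. Thus

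$$n\mu=V+F_{\pm\epsilon}+o_P(k\epsilon)\quad\text{under }\Pr\nolimits_\pm. \tag{22}$$

It remains to separate $F_\epsilon$ from $F_{-\epsilon}$. For one light subset, put $b(\nu)=\int\gamma f_\nu$. By (19), its contribution to $\partial_\eta F_\eta$ is

$$m'\sum_\nu w_\eta(\nu)b(\nu+1)+\frac{m'}2\sum_\nu w_\eta(\nu)X(\nu)\{b(\nu+1)-b(\nu)\}. \tag{23}$$

Consider the first term. Equations (13) and (14) show that

$$\gamma=\frac2{m^2}\Big\{\sum_{i\in S}\ell_i'(0)\Big\}^2+O_*(m^{-3/2}).$$

Given the covariates, the private scores are independent with mean zero and variance $1/2$. The conditional mean of the leading term is therefore at least $m'/m^2$. So the first term of (23) is at least $(m'/m)^2\ge1/4$, up to an error of $L^1$ norm $O(m^{-1/2})$.

For the second term, the Cauchy–Schwarz inequality gives

$$|b(\nu+1)-b(\nu)|\le H(f_\nu,f_{\nu+1})\Big\{2\int\gamma^2(f_\nu+f_{\nu+1})\Big\}^{1/2}.$$

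By (14) and (18), its mean given the exposed covariates is $O(m^{-2})$ for typical $\nu$ and $\nu+1$. Moreover, $E\sum_\nu w_\eta(\nu)|X(\nu)|\le C(m\epsilon+\sqrt m)$. The second term of (23) thus has $L^1$ norm $O(\epsilon+m^{-1/2})$.

Sum over the light subsets and integrate in $\eta$. We obtain

$$F_\epsilon-F_{-\epsilon}\ge2\epsilon k'(1/4-Z),\qquad Z\ge0,\quad E_\pm Z\le C(\epsilon+m^{-1/2}).$$

For small $c_0$ and large $m$, Markov's inequality shows that

$$\mathcal G=\{F_\epsilon-F_{-\epsilon}\ge k\epsilon/8\}$$

has probability at least $9/10$ under both hypotheses.

**Step 7: conclusion.** Let $\hat\mu$ be the mean of $\widehat\Pi$. The two events

$$\mathcal G_\pm=\mathcal G\cap\{|n\hat\mu-V-F_{\pm\epsilon}|<k\epsilon/16\}$$

are disjoint. They depend only on $\mathcal O$ and the rule's randomization. By (21), $\Pr_+(\mathcal G_+)+\Pr_-(\mathcal G_-)\le11/10$. Together with (22), this gives

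$$\sum_\pm\Pr\nolimits_\pm\{n|\hat\mu-\mu|\ge k\epsilon/20\}\ge\frac{18}{10}-\frac{11}{10}-o(1)\ge\frac23.$$

The inequality is preserved by averaging over a random design. Finally, $W_2(\widehat\Pi,\Pi)\ge|\hat\mu-\mu|$ and

$$\frac{k\epsilon}n\ge\frac\epsilon m=\frac{c_0}{\sqrt{n+m^2\Delta}}.$$

The theorem follows with $c=c_0/20$. ∎
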